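# THE REALIZABLE DIMENSION OF A GRAPH OF BOUNDED DEGREE, UP TO LOGARITHMIC FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\operatorname{rd}(G)$ be the least $r$ such that any edge lengths on a graph $G$ that are realizable in some Euclidean space are realizable in $\mathbb R^r$. The rank bound for positive semidefinite matrices gives $\operatorname{rd}(G)\le\sqrt{2m}$ whenever $G$ is contained in a graph glued along cliques from pieces with at most $m$ edges each. We prove the converse for graphs of bounded degree, up to logarithmic factors. If $G$ has $n$ vertices and maximum degree $\Delta\geq 1$, and $m$ is as small as possible, then $\operatorname{rd}(G)\ge \sqrt m/(2\Delta\log n)^{\gamma}$ for an absolute constant $\gamma$. We also show that $\operatorname{rd}(G)$ can be approximated in polynomial time within a factor of the same form.

*Key words and phrases.* Distance Geometry, realizable dimension, positive semidefinite matrices, rank, clique sums, graph minors, disjoint paths.

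## 1. Introduction

Let $G=(V,E)$ be a finite simple graph. A *configuration* is a map $V\to\mathbb R^d$, not necessarily injective. Two configurations are *equivalent* if they give every edge the same length. The *realizable dimension* $\operatorname{rd}(G)$ is the least $r$ such that every configuration is equivalent to one in $\mathbb R^r$. Edge lengths are affine constraints on a Gram matrix, so the following result of [Barvinok 1995] and [Pataki 1998] applies.

**(1.1) Theorem.** *If $m$ affine equations have a positive semidefinite solution, then they have one of rank at most $\sqrt{2m}$. In particular, $\operatorname{rd}(G)\le\sqrt{2|E|}$.*

The borderline case of the exact bound is settled in [Barvinok 2001], where complete graphs turn out to be the only connected exceptions. For a given graph, however, the bound can be far from the truth, since it sees only the number of edges.

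There is an evident way to improve it. If two graphs of realizable dimension at most $r$ are glued along a clique, possibly empty, then the result again has realizable dimension at most $r$: realize the two parts separately and match the two copies of the clique by an isometry. Let $\tau(G)$ be the least $m$ such that $G$ is a subgraph of a graph obtained by repeated gluing from graphs with at most $m$ edges. Then $\operatorname{rd}(G)\le\sqrt{2\tau(G)}$.

Our main result is that, for graphs of bounded degree, no other method can do much better. Logarithms are to base 2.

**(1.2) Theorem.** *There is an absolute constant $\gamma$ such that every graph $G$ with $n$ vertices and maximum degree $\Delta\ge1$ satisfies*
$$\frac{\sqrt{\tau(G)}}{(2\Delta\log n)^{\gamma}}\ \le\ \operatorname{rd}(G)\ \le\ \sqrt{2\tau(G)}.$$

Our $\gamma$ is large, and we do not optimize it. Some power of $\Delta$ is necessary (Example 2.5).

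Graphs with $\operatorname{rd}(G)\le3$ were characterized in [Belk and Connelly 2007] and [Belk 2007]. In general, $\operatorname{rd}(G)$ is at most the tree-width of $G$. By [Colin de Verdière 1998] and the grid theorem of [Chuzhoy and Tan 2021], it is at least roughly the ninth root of the tree-width. No estimate in terms of tree-width can close this polynomial gap: $\operatorname{rd}$ has the order of the tree-width for square grids, and at most the order of its square root for cubic expanders.

**Mechanical analogy.** The parameter $\operatorname{rd}$ does not increase under taking minors, since edges may have length zero, and $\operatorname{rd}(K_s)=s-1$. One would therefore like to find a large complete minor. This is impossible in a planar grid, where paths cannot cross. However, a planar linkage made of midpoints can fix all the distances between its terminals, and so it does the work of a clique (Section 3). We show that cliques of polylogarithmic size obtained in this way suffice to remove all crossings. The proof combines them with a packing lemma for highly connected graphs (Section 4) and is completed in Section 5. The origins of the tools are described in Section 6.

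## 2. Computing the Dimension, and Other Applications

For $X\subset V$, let $\delta(X)$ be the number of edges with exactly one end in $X$. For disjoint $X,Y$, let $e(X,Y)$ be the number of edges between them. We say that $X$ *splits* a set $Z$ if $Z$ meets both $X$ and its complement.

**(2.1) A hierarchy of cuts.** We use the following consequence of [Räcke 2002] and [Bienkowski, Korzeniowski and Räcke 2003]. For a connected graph on $n\geq2$ vertices, one can construct in polynomial time a family $\mathcal L$ of non-empty subsets of $V$ with these properties:

- $\mathcal L$ contains $V$ and all singletons, and any two members are nested or disjoint.
- Every vertex lies in $O(\log n)$ members.
- If every $A\in\mathcal L$ splits at most $x\delta(A)$ pairs from a list of pairs of vertices, then every $X\subset V$ splits at most $O(\log^4n)\,x\delta(X)$ of them.

For $S\in\mathcal L$ with $|S|>1$, let $\Psi(S)$ be the minimum of $\sum_i\delta(A_i)^2$ over the partitions of $S$ into members $A_i\ne S$ of $\mathcal L$. Let $\Psi=\max_S\Psi(S)$.

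**(2.2) Theorem.** *For every connected graph with $n\ge2$ vertices and maximum degree $\Delta$,*
$$\tau(G)\le\Psi\qquad\text{and}\qquad \operatorname{rd}(G)\ge\frac{\sqrt\Psi}{(2\Delta\log n)^\gamma}.$$

Both $\tau$ and $\operatorname{rd}$ are maxima over the connected components, so Theorem 1.2 follows. The second inequality is proved in Section 5.

*Proof of the first inequality.* Let $\partial A$ be the set of vertices of $A$ that have a neighbor outside $A$. Let $G_A$ be the induced graph $G[A]$ with $\partial A$ made into a clique. We show by induction that $\tau(G_A)\le\Psi$ whenever $A\in\mathcal L$ and $\delta(A)^2\le\Psi$. The case $A=V$ is the assertion.

Singletons are trivial. Otherwise take an optimal partition $A=\bigcup A_i$. Consider the graph on $\bigcup\partial A_i$ formed by the edges between the parts and by cliques on $\partial A$ and on each $\partial A_i$. It has at most
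$$\binom{\delta(A)}2+\sum_i\left(\binom{\delta(A_i)}2+\frac{\delta(A_i)}2\right)\le\Psi$$
edges. Gluing the graphs $G_{A_i}$ to it gives $G_A$, and $\delta(A_i)^2\le\Psi$ for all $i$. □

The *Gram dimension* $\operatorname{gd}(G)$ of [Laurent and Varvitsiotis 2014] is the least $r$ such that every positive semidefinite matrix agrees, on the diagonal and on $E$, with one of rank at most $r$. Clearly $\operatorname{rd}\le\operatorname{gd}$. If $E\neq\emptyset$, then Theorem 1.1 and gluing give $\operatorname{gd}\le\sqrt{6\tau}$. Since $\Psi$ is computed by a recursion over $\mathcal L$, we obtain the following.

**(2.3) Corollary.** *For graphs with $n$ vertices and maximum degree $\Delta\geq1$, both $\operatorname{rd}$ and $\operatorname{gd}$ can be approximated in polynomial time within a factor $(2\Delta\log n)^{O(1)}$.*

Next, Theorem 1.1 itself is sharp up to logarithmic factors for every graph of bounded degree that satisfies the isoperimetric inequality of the plane.

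**(2.4) Corollary.** *Let $G$ have $n\ge 2$ vertices and maximum degree $\Delta$. If $a>0$ and $\delta(X)\ge a\sqrt{|X|}$ whenever $|X|\le n/2$, then $\operatorname{rd}(G)\ge a\sqrt{n/2}\,/(2\Delta\log n)^\gamma$.*

*Proof.* A minimal $S\in\mathcal L$ with $|S|>n/2$ has $\Psi(S)\ge a^2|S|$. □

Recall that a *bramble* is a family of connected vertex sets, any two of which meet or are joined by an edge. Its *order* is the least size of a set meeting all its members. The maximum order of a bramble is the tree-width plus one, and in any tree decomposition some bag meets all members of a given bramble; see [Diestel 2017].

**(2.5) Example.** Take a cubic expander on $N$ vertices and add $\lfloor\sqrt N\rfloor$ vertices adjacent to all others. The edge lengths determine the new points up to isometry, and also the projections of the old points onto their affine hull. The orthogonal components are subject to $5N/2$ constraints. Hence $\operatorname{rd}=O(\sqrt N)$ by Theorem 1.1.

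On the other hand, the expander has a bramble of order $\Omega(N)$, to which we may add the new vertices as singletons. So in any gluing some piece contains all the new vertices and $\Omega(N)$ old ones, and $\sqrt\tau=\Omega(N^{3/4})$.

We do not know whether the logarithms in Theorem 1.2 are needed, or what should replace $\tau$ for graphs of large degree.

## 3. Subgraphs That Act as Cliques

**(3.1) Control.** A graph $F$ *controls* a set $T$ of its vertices if every map $T\to\mathbb R^d$ extends to a configuration of $F$ such that all equivalent configurations have the same pairwise distances on $T$. We use two immediate properties.

(a) Let $U$ be a component of $F-S$, and suppose that $F[U\cup S]$ controls $S$. Let $F'$ be obtained by deleting $U$ and making $S$ a clique. Then $\operatorname{rd}(F')\le\operatorname{rd}(F)$, and $F$ controls every set that $F'$ controls. Indeed, a configuration of $F'$ extends over $U$ so that the edges of $F$ determine the distances on $S$.

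(b) Suppose that a minor of $F$ controls $T_0$, and that the vertices of $T$ lie in the branch sets of distinct vertices of $T_0$. Then $F$ controls $T$. Indeed, we may send each branch set to a single point.

**(3.2) Lemma.** *The grid with $j$ rows and $2j$ columns controls the $j$ vertices in the even positions of its top row.*

*Proof.* Number the rows $l=0,\dots,j-1$ from the top. For $1\le i\le j-l$, contract positions $2i+l-1$ and $2i+l$ of row $l$ to a vertex $(i,l)$. For $l\geq1$, the vertices $(i,l)$, $(i,l-1)$, $(i+1,l-1)$ form a triangle. Given the positions of the vertices $(i,0)$, place $(i,l)$ at the midpoint of the other two.

In an equivalent configuration $q$ the same midpoint relations hold, by the equality case of the triangle inequality. Put $y_i=q(i+1,0)-q(i,0)$. Then
$$q(i+1,l)-q(i,l)=2^{-l}\sum_{s=0}^l\binom ls y_{i+s},$$
and the length of this vector is prescribed. By induction on $l$, all the products $\langle y_i,y_{i+l}\rangle$ are determined. Hence so are the distances between the points $q(i,0)$. □

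By a row or column of a grid minor we mean the union of the corresponding branch sets. If $|X|$ is smaller than the side of the grid, then the rows disjoint from $X$ lie in one component of $F-X$. We call it the *grid component*.

**(3.3) Lemma.** *Let $F$ have a square grid minor of side at least $10k^3$, and let $|T|=j\le k$. Suppose that $T$ meets the grid component of $F-X$ whenever $|X|<j$. Then $F$ controls $T$.*

*Proof.* Assume $j\geq1$. In the bottom $j$ rows choose more than $2k^2$ disjoint $j\times2j$ subgrids, called *blocks*, whose branch sets avoid $T$. We can leave $2k$ columns free of blocks. The *terminals* of a block are the $j$ branch sets specified in Lemma 3.2.

For a block $B$, contract its terminals and delete its other branch sets. If the resulting graph has $j$ disjoint paths from $T$ to the terminals, then we are done by (3.1b). So suppose that for every block, fewer than $j$ vertices separate $T$ from the terminals. Let $X_B$ consist of those separating vertices that are not terminals. Let $A_B$ be the set of vertices reachable from $T\setminus X_B$ in $F-B-X_B$.

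Some terminal, together with the column above it, avoids the separator. So does some row above the blocks. That row is therefore disjoint from $A_B$. Hence every column that avoids $B$ and meets $A_B$ also meets $X_B$, and so
$$A_B\text{ meets fewer than }j\text{ of the columns disjoint from }B.\tag{3.3.1}$$
By averaging, some column $Y$ free of blocks is disjoint from $A_B$ for more than $k^2$ blocks $B$.

The column $Y$ meets every row. By the hypothesis and Menger's theorem, there are $j$ disjoint paths from $T$ to $Y$. If $A_B\cap Y=\emptyset$, then one of these paths avoids $X_B$, and its first vertex outside $A_B$ lies in $B$.

Suppose that one path does this for $s$ blocks, and let $B$ be the block for which it happens last. Then $A_B$ meets the other $s-1$ blocks, so $s\le j$ by (3.3.1). Thus at most $j^2\le k^2$ blocks have $A_B\cap Y=\emptyset$, a contradiction. □

If $|X|$ is smaller than the order of a bramble, then the members disjoint from $X$ lie in one component of $F-X$. We call it the *main component*. By [Chekuri and Chuzhoy 2016], there is an absolute integer $c$ such that for $k\ge2$, a graph with a bramble of order at least $k^c$ has a square grid minor of side $11k^3$.

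**(3.4) Lemma.** *Let $k\ge2$, let $F$ be a graph with a given bramble, and let $T$ be a set of at most $k$ vertices.*

(i) *If the order is at least $k^c$ and $T$ meets the main component of $F-X$ whenever $|X|<|T|$, then $F$ controls $T$.*

(ii) *If the order is at least $k^c+k$, then there is a set $S$ with $|S|\le k$ such that the main component $U$ of $F-S$ misses $T$ and $F[U\cup S]$ controls $S$.*

*Proof.* We prove (i) by induction on the number of vertices. Take a grid minor of side $11k^3$. If Lemma 3.3 does not apply, choose a smallest set $S$ such that $T$ misses the grid component $U$ of $F-S$. Then $|S|<|T|$.

The rows and columns avoiding $S$ give a grid minor in $U$ of side at least $10k^3$, each row of which contains an old row. Suppose that for some $X\subset U\cup S$ with $|X|<|S|$, the grid component of $F[U\cup S]-X$ misses $S$. Then it is also the grid component of $F-X$, and it misses $T$. This contradicts the choice of $S$. Hence $F[U\cup S]$ controls $S$ by Lemma 3.3.

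Form $F'$ as in (3.1a). Since $T$ misses $U$, the main component of $F-S$ is not $U$. Therefore no member of the bramble lies inside $U$, and every member meeting $U$ meets $S$. As $S$ is a clique in $F'$, the traces of the members form a bramble in $F'$ of no smaller order. The hypothesis on $T$ persists, since passages through $U$ can be replaced by edges of the clique. By induction $F'$ controls $T$, and hence so does $F$.

For (ii), choose a smallest $S$ such that $T$ misses the main component $U$ of $F-S$. Since $T$ is a candidate, $|S|\le k$. The members contained in $U$ form a bramble of order at least $k^c$ in $F[U\cup S]$. As above, minimality shows that $S$ satisfies the hypothesis of (i) in this graph. □

## 4. Edge-Disjoint Trees

**(4.1) Conventions.** From now on $L=C_0\Delta\lceil\log n\rceil$, where $C_0$ is a sufficiently large absolute integer.

Let finitely many random variables with values in $[0,b]$ be revealed one at a time. Let $\xi$ be their sum, and let $\eta$ be the sum of their conditional expectations given the past. The exponential moment method gives the Chernoff bounds
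$$\mathbf P(\xi\ge u,\ \eta\le u/6)\le2^{-u/b},\qquad \mathbf P(\xi\le u/2,\ \eta\ge u)\le e^{-u/(8b)}.\tag{4.1.1}$$

A weighted graph on at most $n$ vertices with minimum cut $\lambda>0$ has at most $n^{2j}$ cuts of weight at most $j\lambda$, for $j=1,2,\dots$; see [Karger 1999]. Summing over $j$ gives the following.

(4.1.2) *Suppose that all cuts have weight at least $Lw_0$, and that each cut of weight $w$ is assigned an event of probability at most $2e^{-w/w_0}$. Then the union of these events has probability at most $e^{-L/2}$.*

The next lemma is a standard consequence of tree embeddings.

**(4.2) Lemma.** *Let $Y_1,\dots,Y_t$ be non-empty vertex sets in a connected multigraph on at most $n$ vertices. Suppose that every $X$ splits at most $x\delta(X)$ of them. Then there are random trees $T_a\supset Y_a$ such that $\sum_a\mathbf P(e\in T_a)\le c_0x$ for every edge $e$, where $c_0=O(\log n)$.*

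*Proof.* By the minimax theorem, it suffices to find, for any positive edge lengths $y_e$, trees of total length at most $c_0x\sum y_e$. By [Fakcharoenphol, Rao and Talwar 2004], the path metric is dominated by the metric $d$ of an auxiliary weighted tree such that
$$\sum_{uv\in E}d(u,v)\le O(\log n)\sum_e y_e.$$
Each edge of the auxiliary tree defines a cut. Hence its subtrees spanned by the sets $Y_a$ have total length at most $x\sum_{uv\in E}d(u,v)$. A tour around such a subtree connects $Y_a$ in the multigraph at no more than twice its length. □

**(4.3) Lemma.** *Let $\Gamma$ be a multigraph with at most $n$ vertices and at most $n$ edges, all of whose cuts have at least $L^6$ edges. Let $Q\geq1$, and let $Y_1,\dots,Y_t$ be non-empty vertex sets such that every $X$ splits at most $Q\delta_\Gamma(X)$ of them. Select each index independently with probability $\sigma=1/(QL^3)$. Then, with probability at least $1-1/n$, the selected sets lie in pairwise edge-disjoint trees.*

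*Proof.* Distribute the edges at random among $L^4$ classes $\Gamma_{ij}$, where $1\le i\le L$ and $1\le j\le L^3$. By (4.1.1) and (4.1.2), we can fix a distribution in which every class has between $1/2$ and $6$ times its expected share of every cut. Put $\Gamma_i=\bigcup_j\Gamma_{ij}$.

For $i<L$ and all $j,j'$, Lemma 4.2 gives random paths in $\Gamma_{i+1,j'}$ that join the ends of the edges of $\Gamma_{ij}$. They use each edge at most $12c_0\le L/36$ times in expectation. A *detour* for $e\in\Gamma_{ij}$ is its random path for a uniformly chosen $j'$. Let $p(e,f)$ be the probability that the detour contains $f$. Then
$$\sum_{e\in\Gamma_{ij}}p(e,f)\le L^{-2},\qquad\sum_{e\in\Gamma_i}p(e,f)\le L/36.\tag{4.3.1}$$

We proceed in rounds. In round 1, every selected index chooses $j$ uniformly and takes its random tree in $\Gamma_{1j}$ from Lemma 4.2. After round $i$, each edge is kept by its first user. Each of its $m_i(e)$ later users takes an independent detour in round $i+1$. If $m_L\equiv0$, then the selected sets lie in edge-disjoint connected subgraphs, as required.

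Given the past, round $i$ consists of independent random edge sets, each inside a single class. In round 1 we count the selection as part of the random choice. Let $\ell_i(e)$ be the conditional expected number of these sets containing $e$. Then
$$\ell_1\le2\sigma c_0LQ\le1/L,\qquad \ell_{i+1}(f)=\sum_em_i(e)p(e,f).$$

Suppose that $\ell_i\le1/L$ everywhere. Fix $f\in\Gamma_{i+1}$ and give each edge $e$ the weight $p(e,f)$. By (4.3.1), each set of round $i$ has weight at most $L^{-2}$, and their total weight has mean at most $1/36$. So the total weight is at most $1/6$, except with probability $2^{-L}$.

Reveal the sets in order. Then $\ell_{i+1}(f)$ is the sum, over the sets, of the weight of the part already covered by earlier sets. The conditional expectations of these terms add up to at most $1/L$ times the total weight. By (4.1.1), $\ell_{i+1}(f)\le1/L$ except with probability $2\cdot2^{-L}$.

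Let $\mathcal E_i$ be the event that $\ell_1,\dots,\ell_i\le1/L$ everywhere. We have shown that $\mathbf P(\mathcal E_L)\ge1-2nL2^{-L}$. Given the past, $m_i(e)$ has expectation at most $\ell_i(e)^2$, as one sees by counting pairs of users. Put $x_i=\max_e\mathbf E\big(\ell_i(e)\mathbf 1_{\mathcal E_i}\big)$. Then (4.3.1) gives $x_{i+1}\le x_i/36$. Hence the probability that $\mathcal E_L$ holds and $m_L\not\equiv0$ is at most $n36^{1-L}$. The total probability of failure is below $1/n$. □

## 5. Proof

We prove the second inequality of Theorem 2.2 in the form $\operatorname{rd}(G)\ge\sqrt\Psi/L^{O(1)}$. Since $\operatorname{rd}(G)\ge1$, we may assume that $\Psi$ exceeds a sufficiently large fixed power of $L$. Partitions into singletons give $\Psi\le n\Delta^2$, so the same is then true of $n$. With $c$ as in Lemma 3.4, put
$$\alpha=\frac1{20\log n},\quad q=L^6,\quad k=L^{24},\quad D=k^cL^2,\quad K=L^{20}D,\quad\rho=\frac1{L^{12}D}.$$

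**(5.1) Sets that meet often.** Choose $S_0\in\mathcal L$ with $\Psi(S_0)=\Psi$, and view the members of $\mathcal L$ inside $S_0$ as a rooted tree. For $A\subsetneq S_0$, let $\psi(A)$ be the minimum of $\sum\delta(A_i)^2$ over all partitions of $A$ into members of $\mathcal L$, including the trivial one. Distribute a unit mass from the root downwards, dividing it among the children in proportion to $\psi$. We obtain a probability measure $\nu$ on $S_0$ with
$$\nu(A)\le\psi(A)/\Psi\le\delta(A)^2/\Psi\qquad\text{for }A\in\mathcal L,\ A\subsetneq S_0.$$

Declare $S_0$ open. Declare each child $A$ of an open set $A'$ open independently, with probability $\sqrt{\nu(A)/\nu(A')}$. Let $Z$ be the union of the open singletons. Then $Z$ meets a member $A\subsetneq S_0$ with probability at most $\delta(A)/\sqrt\Psi$.

Let $Z'$ be an independent copy of $Z$, and let $N=|Z\cap Z'|$. Then $\mathbf EN=1$. Two vertices $u,v$ of positive mass with least common ancestor $A$ both lie in $Z\cap Z'$ with probability $\nu(u)\nu(v)/\nu(A)$. Hence $\mathbf EN^2\le\sum_A\nu(A)\le L$, and $\mathbf P(N>0)\ge1/L$.

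Take $\lceil\sqrt\Psi\rceil$ independent copies of $Z$. With probability at least $1/(2L)$, at least a fraction $1/(2L)$ of the pairs of copies intersect. By (4.1.1), except with probability $2n2^{-L}$, every member $A\subsetneq S_0$ meets at most $L\delta(A)$ copies. Fix an outcome with both properties. The other members of $\mathcal L$ split no copy.

Order $V$ so that the members of $\mathcal L$ are intervals, and list the consecutive pairs of each copy. A member of $\mathcal L$ splits at most two pairs of each copy. Any set that splits a copy splits at least one of its pairs. So (2.1) bounds the number of copies split by any $X$.

Finally, by Mader's theorem, a graph of average degree at least $4\kappa$ has a $\kappa$-connected subgraph; see [Diestel 2017]. Passing to a subfamily, we get sets $Z_1,\dots,Z_t$ such that:

- every vertex lies in at most $q$ of them;
- every $X\subset V$ splits at most $q\delta(X)$ of them;
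- their intersection graph is $\kappa$-connected, where $\kappa\ge\sqrt\Psi/(16L)\ge4qK^2$.

In particular, no $Z_a$ is a singleton.

**(5.2) Clusters.** For $X\subset C\subset V$, let $\operatorname{out}_C(X)=e(X,V\setminus C)$. Call $C$ *well-linked* if
$$e(X,Y)\ge\alpha\min\{\operatorname{out}_C(X),\operatorname{out}_C(Y)\}$$
for every partition $C=X\cup Y$. Since $G$ is connected, a well-linked set is connected.

Every non-empty $S\ne V$ has a partition into well-linked sets $C$ with $\delta(C)\le\delta(S)$ and $\sum\delta(C)\le2\delta(S)$. To see this, split a part whenever it violates the definition. If $x=\operatorname{out}_C(X)\le\operatorname{out}_C(Y)$ in such a split, then $\delta(X)\le\frac23\delta(C)$ and $\delta(Y)\le\delta(C)$. The potential
$$\sum_C\delta(C)\big(1+10\alpha\log\delta(C)\big)$$
changes by at most $4\alpha x-10\alpha x\log\frac32<0$, and initially it is at most $2\delta(S)$.

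Consider the partitions of $V$ into well-linked sets $C$ that have $\delta(C)\le K$ and contain no $Z_a$. The partition into singletons is one of them. Choose one minimizing $\sum\delta(C)$, and call its parts *clusters*. A cluster splits every $Z_a$ that it meets, so it meets at most $qK$ of them.

Let $H$ be the loopless multigraph obtained by contracting the clusters, and let $\operatorname{vol}$ denote the sum of degrees in $H$. The set $Z_1$ meets at least $\kappa$ other sets, and hence at least $\kappa/(qK)$ clusters. Thus $\operatorname{vol}H\ge4K$. We claim that
$$\delta_H(S)\ge\min\{K,\ \tfrac12\operatorname{vol}S,\ \tfrac12\operatorname{vol}(V(H)\setminus S)\}\qquad\text{for all }S\subset V(H).\tag{5.2.1}$$
Indeed, if $\delta_H(S)\le K$, then $S$ splits fewer than $\kappa$ of the sets $Z_a$. The others have a connected intersection graph, so they lie on one side of the cut. The other side contains no $Z_a$ and can be repartitioned as above. By minimality, its volume is at most $2\delta_H(S)$.

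**(5.3) Groups.** Give the vertices of a cluster $C$ the weights $\operatorname{out}_C$. If $\delta(C)<D$, call $C$ a *group*. Otherwise, partition $C$ into connected *groups* of weight between $D$ and $3\Delta D$. To do so, repeatedly cut off a minimal rooted subtree of weight at least $D$ from a spanning tree, and attach the remainder to an adjacent group. A cluster has at most $K/D=L^{20}$ groups.

Let $R$ be the multigraph whose vertices are the groups. Each edge of $H$ joins the groups containing its ends, and in addition any two groups of the same cluster are adjacent. Parallel edges are ignored in computing $\operatorname{rd}$.

(5.3.1) *If a subgraph $R'$ of $R$ has at most $16L^3$ edges of $H$ at each group, then $\operatorname{rd}(R')\le\operatorname{rd}(G)$.*

To prove this, delete from $G$ the edges of $H$ that are not in $R'$. Consider a cluster $C$ with more than one group, and put $b=\delta(C)\ge D$. Let $T\subset C$ consist of the ends of the remaining edges of $H$, together with one vertex from each group. Then $|T|\le k$.

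Let $X\subset C$ with $|X|\le2k^c$, and put $y=L|X|<b/3$. By well-linkedness, every union of components of $G[C]-X$ has weight at most $y$ or at least $b-y$. The union of all components has weight at least $b-y$. If every component had weight at most $y$, then some union would have weight in $(y,2y]$, which is impossible. So one component has weight at least $b-L|X|$.

It follows that the connected sets of weight more than $b/2$ form a bramble of order more than $2k^c$. Since $D>kL$, every group meets the main component whenever at most $k$ vertices are deleted.

Take $S$ and $U$ from Lemma 3.4(ii), applied to $G[C]$. As $U$ misses $T$, we may use (3.1a) in the whole graph to delete $U$ and make $S$ a clique. Every group of $C$ meets both $U$ and $T$, and hence meets $S$. What remains of the groups is therefore a family of connected, pairwise adjacent sets covering $T$. After doing this in every such cluster, we have a graph with $R'$ as a minor. This proves (5.3.1).

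It remains to find such an $R'$ with a minor of average degree $\kappa/L^{O(1)}$.

**(5.4) Cores.** Call $W\subset V(H)$ an *expander* if $e(X,Y)\ge\alpha\min\{\operatorname{vol}X,\operatorname{vol}Y\}$ for every partition $W=X\cup Y$. Choose a maximal family of disjoint expanders of volume at least $2K$, and call them *cores*. We claim that
$$\delta_H(S)\ge\tfrac14\operatorname{vol}S\qquad\text{if }S\text{ is disjoint from the cores}.\tag{5.4.1}$$
Split $S$ along violating partitions until all parts are expanders. Charging each cut to the side of smaller volume shows that at most $\alpha\operatorname{vol}S\cdot\log\operatorname{vol}S\le\frac1{10}\operatorname{vol}S$ edges are cut. By maximality, every part $P$ has volume below $2K$, so $\delta_H(P)\ge\frac12\operatorname{vol}P$ by (5.2.1). Summing over the parts gives (5.4.1). In particular, cores exist.

For a non-empty proper subfamily $\mathcal S$ of cores, let $\lambda(\mathcal S)$ be the least size of a cut of $H$ separating $\mathcal S$ from the other cores. By (5.2.1), $\lambda(\mathcal S)\ge K$.

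**(5.5) Strands.** A *dart* is an edge of $H$ together with one of its ends. It belongs to the group containing that end, so a group has at most $3\Delta D$ darts.

A *step* from a dart has two halves. First pass to a uniformly random dart at the same vertex of $H$. Then, with probability $1/2$, switch to the opposite dart. An *inner step* in a core is the same, except that we never switch along an edge leaving the core. All half-steps preserve the counting measure on darts. A sequence of steps traces a walk in $R$, and a lazy random walk in $H$.

We use Cheeger's inequality for reversible chains, with and without killing [Lawler and Sokal 1988]: conductance at least $\Phi$ gives a spectral gap of at least $\Phi^2/2$. By (5.4.1), the walk killed at the cores has conductance at least $1/8$. The inner walk in a core has conductance at least $\alpha/2$. Hence there is $\ell=O(\log^3n)$, with $2\ell+1\le L^3$, such that:

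- a walk from any dart reaches a core within $\ell$ steps, except with probability $n^{-3}$;
- after $\ell$ inner steps from any dart of a core $W$, each dart of $W$ has probability between $1/(2\operatorname{vol}W)$ and $2/\operatorname{vol}W$.

For each edge of $H$, start independent walks at its two darts. Stop each walk as soon as it is in a core, possibly at once. An outcome in which both stop within $\ell$ steps is called a *strand*. Its *weight* $w(s)$ is its probability, and its two final darts are its *ports*. We regard a strand both as a connected subgraph of $R$ and as an edge, possibly a loop, between cores.

Given $\mathcal S$, let $h(v)$ be the probability that the first core reached from $v$ belongs to $\mathcal S$. The two walks from an edge $uv$ end on different sides with probability at least $|h(u)-h(v)|$. Integrating over the level sets of $h$ gives $\sum_{uv}|h(u)-h(v)|\ge\lambda(\mathcal S)$. Allowing for walks that do not stop in time, we get:

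(5.5.1) *The strands crossing the cut $\mathcal S$ have total weight at least $\lambda(\mathcal S)-1\ge\lambda(\mathcal S)/2$.*

Each edge inside a core $W$ is a loop of weight 1. Degrees in $H$ are at most $K\le\frac12\operatorname{vol}W$, so by expansion there are at least $\frac\alpha2\operatorname{vol}W$ such edges.

For a strand $s$ and a group $g$, let $f_s(g)$ be the number of visits of $s$ to darts of $g$, plus the expected number of such visits by $\ell$-step inner walks from its two ports. Then $\sum_gf_s(g)\le4L^3$.

By invariance of the counting measure, the weighted number of visits of all strands to a given dart is at most $L^3$. In particular, the ports at a given dart have weight at most $L^3$. The inner walks therefore visit each dart with weight at most $L^6$. Hence $\sum_sw(s)f_s(g)\le6\Delta DL^6$. Putting $I(s,s')=\sum_gf_s(g)f_{s'}(g)$, we obtain
$$\sum_{s'}w(s')I(s,s')\le DL^{10}\qquad\text{for every }s.\tag{5.5.2}$$

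**(5.6) Sampling the strands.** Say that $s$ and $s'$ *clash* if $I(s,s')\ge1/L$. By (5.5.2), the strands clashing with a given one have weight at most $DL^{11}=1/(\rho L)$.

Order the strands, and draw each $s$ independently with probability $\rho w(s)$. Call $s$ *free* if it clashes with no earlier drawn strand. *Keep* it if it is both free and drawn. The kept strands form a multigraph $\Gamma$ on the cores. They share no groups, so there are at most $n$ of them.

Consider any family of strands, of total weight $w$. The weight of its non-free members is bounded by a sum of independent variables, one for each strand that may be drawn. Each variable is at most $1/(\rho L)$, and the sum has mean at most $w/L$. By (4.1.1), the free members have weight at least $w/2$, except with probability $2^{-\rho Lw/2}$.

Whether a strand is free is known before it is drawn. So the second bound in (4.1.1) applies. Altogether, at least $\rho w/4$ members of the family are kept, except with probability $2e^{-\rho w/16}$. We apply this to the loops at each core and, by (5.5.1) and (4.1.2), to all cuts.

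Next, fix $s$ and sum $I(s,s')$ over the other drawn strands $s'$ that do not clash with $s$. The terms are below $1/L$, and the mean is at most $L^{-2}$. Thus the sum exceeds $1/2000$ with probability at most $2^{-L/2000}$, independently of whether $s$ is drawn. The expected number of drawn strands is at most $n^2$.

We can therefore fix $\Gamma$ with the following three properties:
$$\delta_\Gamma(\mathcal S)\ge\rho\lambda(\mathcal S)/8\ge L^6\quad\text{for every cut }\mathcal S;\tag{5.6.1}$$
$$\text{every core }W\text{ carries at least }\tfrac18\rho\alpha\operatorname{vol}W\ge L^6\text{ loops};\tag{5.6.2}$$
$$\sum_{s'\in\Gamma,\ s'\ne s}I(s,s')\le\frac1{2000}\quad\text{for every strand }s\in\Gamma.\tag{5.6.3}$$

**(5.7) Moving the sets to the cores.** By (5.4.1) and the max-flow min-cut theorem, we can join every cluster $C$ to a core $\pi(C)$ by a path in $H$, using each edge at most 4 times in all. For a cluster inside a core the path is trivial. At most $5\operatorname{vol}W$ clusters are sent to a core $W$. Let
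$$Y_a=\{\pi(C):\ C\cap Z_a\ne\emptyset\}.$$

Given $\mathcal S$, take a cut of $H$ of size $\lambda(\mathcal S)$ separating it from the other cores. If $\mathcal S$ splits $Y_a$, then either this cut splits $Z_a$, or $Z_a$ meets one of the at most $4\lambda(\mathcal S)$ clusters whose paths cross the cut. Hence $\mathcal S$ splits at most $5qK\lambda(\mathcal S)$ of the sets $Y_a$. By (5.6.1), Lemma 4.3 applies with $Q=40qK/\rho$, so that $\sigma=L^{-O(1)}$.

There are at least $t\kappa/2$ pairs $\{a,b\}$ with $Z_a\cap Z_b\ne\emptyset$. Assign each to the core $\pi(C)\in Y_a\cap Y_b$, where $C$ is a cluster meeting $Z_a\cap Z_b$. A core $W$ receives at most $5(qK)^2\operatorname{vol}W$ pairs. By (5.6.2), there is a set $E_0$ of at least $t\kappa/L^{O(1)}$ pairs, each of which can be given two loops of its own at its core.

With probability at least $\sigma^2/2>1/n$, the random selection in Lemma 4.3 contains at least $\sigma^2|E_0|/2$ pairs from $E_0$. Fix such a selection for which the edge-disjoint trees $T_a\supset Y_a$ exist. The selected pairs from $E_0$ form a graph $M$. We omit its isolated vertices. Its average degree is at least $\kappa/L^{O(1)}$.

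**(5.8) Building the minor.** Give each vertex $a$ of $M$ the strands of $T_a$. For each edge $ab$ of $M$, give one of its two loops to $a$ and the other to $b$.

We now prescribe *links* between ports that lie in a common core. For each $a$ and each core, list the strands of $a$ incident with that core and link consecutive ones. For each edge of $M$, link its two loops. Every strand is an end of at most 4 links.

Realize the links independently. For each link, take $\ell$-step inner walks from its two ports, conditioned to end at the same dart. By the mixing estimate in (5.5), the conditioning multiplies the probability of any outcome of either walk by at most 4. So a link with ends $s,s'$ visits a group $g$ with probability at most $4\big(f_s(g)+f_{s'}(g)\big)$.

There are two kinds of bad events:

- two links with no common end visit a common group;
- a link visits a group of a kept strand that is not one of its ends.

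By (5.6.3), the bad events involving a given link have total probability at most
$$\frac{2(16\cdot4+4)}{2000}<\frac18.$$
Each event involves at most two links. So each has probability below $1/8$, and the events on which it depends have total probability below $1/4$. Under these conditions, the asymmetric Local Lemma (see [Molloy and Reed 2002]) gives an outcome with no bad event.

Let $B_a\subset V(R)$ consist of the groups visited by the strands of $a$ and by the links between them. These sets are connected and pairwise disjoint. The link belonging to an edge $ab$ of $M$ joins $B_a$ to $B_b$. It meets no other set $B_{a'}$ and no link belonging to another edge of $M$. Hence the union $R'$ of the assigned strands and the links has $M$ as a minor.

A group is visited by at most one kept strand. It is visited by at most 7 links, since these have pairwise a common end. Each strand or link visits at most $2L^3$ darts. So (5.3.1) applies, and
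$$\operatorname{rd}(G)\ge\operatorname{rd}(R')\ge\operatorname{rd}(M).$$
By the theorem of Kostochka and Thomason, a graph of average degree $d\ge2$ has a complete minor of order $\Omega(d/\sqrt{\log d})$; see [Diestel 2017]. Therefore
$$\operatorname{rd}(G)\ge\kappa/L^{O(1)}\ge\sqrt\Psi/L^{O(1)}.$$
This proves Theorems 2.2 and 1.2. □

## 6. Related Results

**Realizability.** Monotonicity under minors and gluing along cliques are used in [Belk and Connelly 2007]. The triangular graphs of Lemma 3.2 come from [Colin de Verdière 1998]. The relation of his spectral parameters to realizability is developed in [Laurent and Varvitsiotis 2014] and [Oba and Tanigawa 2022]. Lemma 3.3 is a variant of the rooted grid theorem of [Marx, Seymour and Wollan 2017]; we included a proof because we need a polynomial bound.

**Separators.** Sums of squares of separator sizes are familiar from nested dissection [Lipton, Rose and Tarjan 1979]. Families of connected sets that touch often and overlap little appear in [Reed and Wood 2012]. The estimate in (5.1) is the second moment method for percolation on trees, as in [Lyons 1992].

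**Disjoint paths.** Splitting a highly connected graph into random classes is an idea of [Rao and Zhou 2010]. The contraction of small well-linked clusters, the grouping of their boundary edges, and the use of large expanding clusters follow [Andrews 2010] and [Chuzhoy 2012]. Joining terminals in an expander by random walks goes back to [Broder, Frieze and Upfal 1994]. The routing theorems for general graphs must allow paths to overlap, because of planar obstructions. In our setting, Lemma 3.4 removes those obstructions.

## References

[Andrews 2010] M. Andrews, Approximation algorithms for the edge-disjoint paths problem via Räcke decompositions, *Proc. 51st FOCS*, 2010.

[Barvinok 1995] A. Barvinok, Problems of distance geometry and convex properties of quadratic maps, *Discrete Comput. Geom.* **13** (1995), 189–202.

[Barvinok 2001] A. Barvinok, A remark on the rank of positive semidefinite matrices subject to affine constraints, *Discrete Comput. Geom.* **25** (2001), 23–31.

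[Belk 2007] M. Belk, Realizability of graphs in three dimensions, *Discrete Comput. Geom.* **37** (2007), 139–162.

[Belk and Connelly 2007] M. Belk and R. Connelly, Realizability of graphs, *Discrete Comput. Geom.* **37** (2007), 125–137.

[Bienkowski, Korzeniowski and Räcke 2003] M. Bienkowski, M. Korzeniowski and H. Räcke, A practical algorithm for constructing oblivious routing schemes, *Proc. 15th SPAA*, 2003.

[Broder, Frieze and Upfal 1994] A. Broder, A. Frieze and E. Upfal, Existence and construction of edge-disjoint paths on expander graphs, *SIAM J. Comput.* **23** (1994), 976–989.

[Chekuri and Chuzhoy 2016] C. Chekuri and J. Chuzhoy, Polynomial bounds for the grid-minor theorem, *J. ACM* **63** (2016), Article 40.

[Chuzhoy 2012] J. Chuzhoy, Routing in undirected graphs with constant congestion, *Proc. 44th STOC*, 2012.

[Chuzhoy and Tan 2021] J. Chuzhoy and Z. Tan, Towards tight(er) bounds for the Excluded Grid Theorem, *J. Combin. Theory Ser. B* **146** (2021), 219–265.

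[Colin de Verdière 1998] Y. Colin de Verdière, Multiplicities of eigenvalues and tree-width of graphs, *J. Combin. Theory Ser. B* **74** (1998), 121–146.

[Diestel 2017] R. Diestel, *Graph Theory*, 5th edition, Springer, 2017.

[Fakcharoenphol, Rao and Talwar 2004] J. Fakcharoenphol, S. Rao and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, *J. Comput. System Sci.* **69** (2004), 485–497.

[Karger 1999] D. Karger, Random sampling in cut, flow, and network design problems, *Math. Oper. Res.* **24** (1999), 383–413.

[Laurent and Varvitsiotis 2014] M. Laurent and A. Varvitsiotis, A new graph parameter related to bounded rank positive semidefinite matrix completions, *Math. Program.* **145** (2014), 291–325.

[Lawler and Sokal 1988] G. Lawler and A. Sokal, Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality, *Trans. Amer. Math. Soc.* **309** (1988), 557–580.

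[Lipton, Rose and Tarjan 1979] R. Lipton, D. Rose and R. Tarjan, Generalized nested dissection, *SIAM J. Numer. Anal.* **16** (1979), 346–358.

[Lyons 1992] R. Lyons, Random walks, capacity and percolation on trees, *Ann. Probab.* **20** (1992), 2043–2088.

[Marx, Seymour and Wollan 2017] D. Marx, P. Seymour and P. Wollan, Rooted grid minors, *J. Combin. Theory Ser. B* **122** (2017), 428–437.

[Molloy and Reed 2002] M. Molloy and B. Reed, *Graph Colouring and the Probabilistic Method*, Springer, 2002.

[Oba and Tanigawa 2022] R. Oba and S. Tanigawa, Super stable tensegrities and the Colin de Verdière number $\nu$, arXiv:2212.04556.

[Pataki 1998] G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, *Math. Oper. Res.* **23** (1998), 339–358.

[Räcke 2002] H. Räcke, Minimizing congestion in general networks, *Proc. 43rd FOCS*, 2002.

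[Rao and Zhou 2010] S. Rao and S. Zhou, Edge disjoint paths in moderately connected graphs, *SIAM J. Comput.* **39** (2010), 1856–1887.

[Reed and Wood 2012] B. Reed and D. Wood, Polynomial treewidth forces a large grid-like-minor, *European J. Combin.* **33** (2012), 374–379.
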